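# When more data never hurt the nearest-neighbor classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Let feature vectors be drawn from a distribution on $\mathbf R^n$ whose support has more than one point and is connected by paths of finite length, and let $P_M$ be the error probability of the nearest-neighbor classifier with $M$ reference patterns. We show that

$$P_1\ge P_2\ge P_3\ge\cdots$$

for every choice of posterior class probabilities if and only if the features are uniform on a circle or on a two-dimensional sphere, up to a map that preserves the order of distances. Under the same assumption on the support, the weaker property $P_M\ge P_\infty$ holds for all $M$ and all posteriors exactly when balls of equal radius centered on the support have equal probability. No distribution with such a support makes the $k$-nearest-neighbor rule monotone for all posteriors when $k\ge3$ is odd. No smoothness is assumed.

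## 1 INTRODUCTION

Snapp, Psaltis, and Venkatesh (1991) found that the nearest-neighbor error in a smooth $n$-dimensional problem behaves like $P_\infty+aM^{-2/n}$, and used this to estimate how many patterns are needed to bring the error down to its limit. Their formula for $a$, however, couples the gradient of the feature density to the gradients of the posteriors, and it has no evident sign. The feature distribution can be observed, and sometimes designed, before any labels are collected. It is therefore natural to ask: *for which feature distributions does the error descend to its limit, whatever the posteriors may be?*

Devroye, Györfi, and Lugosi (1996, Section 6.8) give a problem on an interval with $P_2>P_1$, so some restriction is needed. Later work has supplied further examples of badly behaved learning curves (see Loog and Viering, 2022) and has constructed other rules that are always monotone (Pestov, 2022; Bousquet et al., 2022). Bleakley and Ramdas (2026) show that the nearest-neighbor rule can do worse than chance when given one pattern from each class. The complete asymptotic expansions of Snapp and Venkatesh (1998) describe one smooth problem at a time, for large $M$. We know of no earlier characterization of the distributions on which the nearest-neighbor rule itself is monotone.

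Here we give one, for supports connected by paths of finite length. Up to the order of distances, there are exactly two such distributions.

## 2 THE LEARNING CURVE

Let $\mu$ be a Borel probability measure on $\mathbf R^n$ with support $S$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. A two-class problem with feature distribution $\mu$ is specified by a *labeling*

$$f(x)=P(\omega_1\mid x)-P(\omega_2\mid x),$$

which may be any Borel function with values in $[-1,1]$. The query and the $M$ labeled reference patterns are drawn independently. Distances are Euclidean, and ties are broken at random. The error probability $P_M$ is averaged over all of these choices. In particular, $P_1=2P(\omega_1)P(\omega_2)$ is the error of a guess that ignores the features.

The limit of the learning curve was found by Cover and Hart (1967). For the general form below, see Devroye et al. (1996, Chapter 5).

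**Theorem 1** *For every $\mu$ and every labeling, $P_M\to P_\infty=\frac12-\frac12\langle f,f\rangle$.*

### 2.1 THE ERROR AS A QUADRATIC FORM

Let $X'$ be the nearest neighbor of the query $X$, and put $T_Mf(x)=E[f(X')\mid X=x]$. The two labels are independent given the features, so

$$P_M=\tfrac12-\tfrac12\langle f,T_Mf\rangle. \tag{1}$$

To describe $T_M$, write $B(x,r)$ for the closed ball, $F_x(r)=\mu(B(x,r))$, and $D=\|x-y\|$. For $0<t<1$ let

$$\rho_t(x)=\min\{r:F_x(r)\ge t\}.$$

This radius is 1-Lipschitz in $x$, and is nondecreasing and left-continuous in $t$. Define

$$\chi_t(x,y)=\begin{cases}1,&D<\rho_t(x),\\ \theta_t(x),&D=\rho_t(x),\\ 0,&D>\rho_t(x),\end{cases}$$

where $\theta_t(x)\in[0,1]$ is chosen so that $\int\chi_t(x,y)\,d\mu(y)=t$. (Take $\theta_t(x)=1$ if the bounding sphere has measure zero.) Then $\chi_t$ is nondecreasing in $t$.

Given the query $x$, assign to each reference point $y$ a score drawn uniformly from $[F_x(D-),F_x(D)]$. The scores are independent and uniform on $[0,1]$, and the lowest belongs to the nearest neighbor. Conditionally on $y$, its score is at most $t$ with probability $\chi_t(x,y)$. Conditioning on the lowest of the other $M-1$ scores, we find that $T_M$ has the kernel

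$$K_M(x,y)=M(M-1)\int_0^1(1-t)^{M-2}\chi_t(x,y)\,dt\quad(M\ge2),\qquad K_1=1, \tag{2}$$

with respect to $\mu$.

By rescaling $f$, an inequality between two errors holds for all labelings exactly when the corresponding inequality between quadratic forms holds on $L^2(\mu)$. The forms are bounded, so whenever such an inequality fails, it fails for an infinitely differentiable labeling.

## 3 MONOTONE FEATURE DISTRIBUTIONS

We call $\mu$ *rectifiably connected* if $S$ has more than one point and has a dense subset in which any two points are joined, within $S$, by a path of finite length. This covers every distribution whose support is a connected smooth submanifold of positive dimension or the closure of a connected open set. Atoms and singular parts are allowed.

We call $\mu$ *equidistributed* if $F_x$ is the same function $V$ for all $x\in S$. In geometric measure theory such measures are called uniformly distributed. The first part of the next theorem is due to Kirchheim and Preiss (2002), and the second to Laurain and Petrache (2021). Here $\mathcal H^m$ is $m$-dimensional Hausdorff measure.

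**Theorem 2** *Let $\mu$ be equidistributed.*

*(i) $S$ is a real analytic variety. There are an integer $m$, the dimension of $\mu$, and a constant $c>0$ such that $\mu=c\,\mathcal H^m|_S$. A relatively open set $S_0\subset S$ of full measure is an analytic $m$-dimensional submanifold.*

*(ii) If $m=1$ and $S$ is compact and connected, then after a rigid motion $S$ is parametrized bijectively by*

$$\gamma(s)=(r_1e^{2\pi i n_1s},\dots,r_Je^{2\pi i n_Js})\in\mathbf R^{2J}\subset\mathbf R^n,\qquad s\in\mathbf R/\mathbf Z,$$

*with integers $n_j$.*

The classifier sees only the order of distances. Accordingly, we call $\mu$ an *ordinal $m$-sphere* if it is the image of the uniform distribution on the unit sphere $\mathbf S^m$ under a continuous map $\gamma$ for which $\|\gamma(u)-\gamma(v)\|$ is a strictly increasing function of $\|u-v\|$. For $m=1$ we say *ordinal circle*. An example in $\mathbf R^4$ is $(\cos s,\sin s,\frac13\cos2s,\frac13\sin2s)$.

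Our main result is the following classification.

**Theorem 3** *For a rectifiably connected $\mu$, the following are equivalent:*

*(a) $P_{M+1}\le P_M$ for every $M$ and every labeling;*

*(b) $P_M\le P_1$ for every $M$ and every labeling;*

*(c) $\mu$ is an ordinal circle or an ordinal 2-sphere.*

*For $n\le3$, condition (c) means that $\mu$ is uniform on a round circle or a round sphere.*

On every other rectifiably connected distribution, then, there is a problem for which consulting the features is sometimes worse than ignoring them.

One may ask for less, namely that the limit be approached from above.

**Theorem 4** *Let $\Lambda$ be the set of sample sizes $M$ for which $P_M\ge P_\infty$ for every labeling. If $\mu$ is equidistributed, then $\Lambda$ contains every $M$. If $\mu$ is rectifiably connected and not equidistributed, or if $\mu$ has a Lebesgue density on $\mathbf R^n$ (with any support), then*

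$$\sum_{M\in\Lambda}\frac1M<\infty.$$

Thus for every density, at all sample sizes outside a sparse set, some smooth problem is solved better by the finite sample than by an infinite one. The problem may depend on the sample size.

Disregarding small samples, or taking a majority vote, is of little help.

**Theorem 5** *Let $\mu$ be rectifiably connected and let $k$ be odd. Suppose there is an $M_0$ such that, for every labeling, the error of the $k$-nearest-neighbor majority rule is nonincreasing for $M\ge M_0$. Then $k=1$, and $\mu$ is either an ordinal circle or an equidistributed measure of dimension two. For $n\le3$, it is uniform on a round circle or a round sphere.*

## 4 TWO SOLVABLE EXAMPLES

We first show that (c) implies (a) in Theorem 3. It is enough to treat the round sphere and circle.

For equidistributed $\mu$, the kernel (2) depends only on $D$, and equals $M(1-V(D))^{M-1}$ wherever $V$ is continuous. Put $\kappa_M=K_{M+1}-K_M$. By (1), $P_{M+1}\le P_M$ for all labelings if and only if $\kappa_M$ is nonnegative definite. At continuity points of $V$ we have $\kappa_M=G_M(V(D))$, where

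$$G_M(v)=\frac{d}{dv}\big[v(1-v)^M\big],\qquad G_M'(v)=M(1-v)^{M-2}\big((M+1)v-2\big). \tag{3}$$

**The sphere.** On $\mathbf S^2$ we have $V(D)=D^2/4$, so $K_M(x,y)=M\big(\frac{1+x\cdot y}{2}\big)^{M-1}$. This is the kernel of the Berezin transform of the sphere (Berezin, 1975), whose spectrum is classical. With $L_\ell$ the Legendre polynomial, the Funk–Hecke formula gives the eigenvalue on spherical harmonics of degree $\ell$ as

$$M\int_0^1w^{M-1}L_\ell(2w-1)\,dw=\prod_{j=1}^{\ell}\frac{M-j}{M+j}.$$

If $f_\ell$ is the component of $f$ of degree $\ell$, then

$$P_M=P_\infty+\frac12\sum_{\ell\ge1}\Big(1-\prod_{j=1}^{\ell}\frac{M-j}{M+j}\Big)\langle f_\ell,f_\ell\rangle.$$

Each product vanishes for $M\le\ell$ and increases thereafter, which proves (a). For example, $f(x)=x_3$ gives $P_M=\frac13+\frac1{3(M+1)}$.

**The circle.** Here $V$ is the angular distance divided by $\pi$. The eigenvalue of $\kappa_M$ is zero on constants. At frequency $j\ge1$, integration by parts gives the eigenvalue

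$$\int_0^1G_M(v)\cos(\pi jv)\,dv=\pi j\,I_M(\pi j),\qquad I_M(w)=\int_0^1v(1-v)^M\sin(wv)\,dv.$$

First, $I_1(\pi j)=2(1-(-1)^j)/(\pi j)^3\ge0$. For $M\ge2$, the inequality $I_M(w)\ge0$ for $w>0$ is a case of a theorem of Askey (1973), and can be checked directly. We have

$$I_2(w)=\frac{2(2+\cos w)}{w^4}\Big(w-\frac{3\sin w}{2+\cos w}\Big).$$

The last factor vanishes at $0$ and has derivative $(1-\cos w)^2/(2+\cos w)^2$, so $I_2(w)\ge0$. For $M\ge3$, the identity $(1-v)^M=3\binom M3\int_v^1(s-v)^2(1-s)^{M-3}ds$ gives

$$I_M(w)=3\binom M3\int_0^1s^4I_2(ws)(1-s)^{M-3}\,ds\ge0.$$

This proves (a) for the circle.

## 5 THE EXCLUSION OF OTHER DISTRIBUTIONS

### 5.1 NEIGHBORHOODS MUST BE RECIPROCAL

Points that are chosen as neighbors disproportionately often are known as hubs (Radovanović et al., 2010). Nearly constant labelings detect them.

**Lemma 1** *Suppose that, for each $M$ in a set with $\sum1/M=\infty$, either $P_M\ge P_\infty$ for all labelings or $P_M\le P_1$ for all labelings. Then for almost every $t$,*

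$$\chi_t(x,y)=\chi_t(y,x)\quad\text{for }\mu\times\mu\text{-almost all }(x,y). \tag{4}$$

*Proof.* For each such $M$, one of the quadratic forms

$$\langle f,f\rangle-\langle f,T_Mf\rangle,\qquad \langle f,T_Mf\rangle-\langle f,1\rangle^2$$

is nonnegative. It vanishes at $f=1$, so its first variation there vanishes too. Since $T_M1=1$, this gives $\int K_M(x,y)\,d\mu(x)=1$ for almost every $y$. Put $\sigma_t(y)=\int\chi_t(x,y)\,d\mu(x)$. By (2), for almost every $y$ and all our $M\ge2$,

$$\int_0^1(1-t)^{M-2}(\sigma_t(y)-t)\,dt=0.$$

By Müntz's theorem these powers span a dense subspace of $L^2[0,1]$. Hence for almost every $t$ we have $\sigma_t=t$ almost everywhere.

Fix such a $t$. The rows and columns of $\chi_t$ both integrate to $t$, so for every bounded $g$,

$$\iint\big(g(x)-g(y)\big)\big(\chi_t(x,y)-\chi_t(y,x)\big)\,d\mu(x)\,d\mu(y)=0.$$

Take $g=\arctan\rho_t$. The integrand is nonnegative, because $\rho_t(x)>\rho_t(y)$ implies $\chi_t(x,y)\ge\chi_t(y,x)$. This proves (4) where $\rho_t(x)\ne\rho_t(y)$. Now take $g=\theta_t$. Where $\rho_t(x)=\rho_t(y)$, the integrand equals $(\chi_t(x,y)-\chi_t(y,x))^2$, so (4) holds there too. ∎

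### 5.2 BALLS MUST HAVE EQUAL MASS

**Lemma 2** *If $\mu$ is rectifiably connected and (4) holds for almost every $t$, then $\mu$ is equidistributed and $S$ is compact.*

*Proof.* Fix a $t$ satisfying (4), and write $\rho=\rho_t$. Let $A_t$ be the operator with kernel $\chi_t$. We first show that $A_t\rho$ is constant.

Call a measurable $\alpha:S\to[0,1]$ *admissible at $x$* if $\int\alpha\,d\mu=t$ and, for almost every $y$,

$$\alpha(y)=1\ \text{ if }D<\max\{\rho(x),\rho(y)\},\qquad \alpha(y)=0\ \text{ if }D>\min\{\rho(x),\rho(y)\}.$$

By (4), $\chi_t(x,\cdot)$ is admissible at almost every $x$. Any $x\in S$ is a limit of such points $x_j$. A weak $L^2$ limit point of the functions $\chi_t(x_j,\cdot)$ is admissible at $x$, because a strict inequality that holds at $x$ eventually holds at $x_j$. So every $x\in S$ has an admissible function.

Define the Lipschitz function

$$u(x)=t\rho(x)+\int\Big[(\rho(y)-D)_+-(\rho(x)-D)_+\Big]\,d\mu(y).$$

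It is finite because both positive parts are at most $\rho(x)$. If $\alpha$ is admissible at $x$, the two positive parts equal $\alpha(y)(\rho(y)-D)$ and $\alpha(y)(\rho(x)-D)$. Therefore

$$u(x)=\int\alpha\rho\,d\mu. \tag{5}$$

Let $x(s)$ be a Lipschitz path in $S$, and put $r(s)=\rho(x(s))$ and $D_y(s)=\|x(s)-y\|$. A Lipschitz function $w(s)$ has $w'=0$ almost everywhere on its zero set. So for almost every $s$ we have $(w_+)'=\beta w'$, where $\beta=1$ if $w>0$, $\beta=0$ if $w<0$, and $\beta$ is arbitrary if $w=0$.

By Fubini's theorem, for almost every $s$ this applies to both $\rho(y)-D_y$ and $r-D_y$ for almost every $y$. In both cases we may take $\beta=\alpha(y)$, with $\alpha$ admissible at $x(s)$. Dominated convergence then gives

$$\frac d{ds}u(x(s))=tr'+\int\alpha(y)\big[-D_y'-(r'-D_y')\big]\,d\mu(y)=0.$$

Thus $u$ is constant on a dense subset of $S$, and hence on $S$.

For almost every $y$ with $\alpha(y)>0$ we have $D\le\rho(y)$, and so $\rho(x)\le2\rho(y)$. By (5), $\rho(x)\le2u/t$ on $S$. Since $\rho(x)\to\infty$ as $\|x\|\to\infty$, the set $S$ is compact.

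Equation (5) also shows that $A_t\rho_t=u$ almost everywhere. As $A_t$ is symmetric and $A_t1=t$, we obtain

$$A_tg_t=0,\qquad\text{where } g_t=\rho_t-\int\rho_t\,d\mu.$$

The last step is a finite-difference version of first-order eigenvalue perturbation. Let $t<t'$ both satisfy (4), and put

$$b=\chi_{t'}-\chi_t,\qquad \epsilon=\max_S(\rho_{t'}-\rho_t).$$

The kernel $b$ is nonnegative and almost everywhere symmetric, and its rows integrate to $t'-t$. If $b(x,y)>0$, then $\rho_t(x)\le D\le\rho_t(x)+\epsilon$. By symmetry, $|g_t(x)-g_t(y)|\le\epsilon$ at almost every such pair. Since

$$0=\langle g_{t'},(A_{t'}-A_t)g_t\rangle=(t'-t)\langle g_{t'},g_t\rangle+\iint g_{t'}(x)\big(g_t(y)-g_t(x)\big)\,b\,d\mu\,d\mu,$$

it follows that $|\langle g_{t'},g_t\rangle|\le\epsilon\int|g_{t'}|\,d\mu$.

Let $t\uparrow t'$ through values satisfying (4). Dini's theorem gives $\epsilon\to0$, so $g_{t'}=0$. Thus $\rho_t$ is constant on $S$ for almost every $t$. Finally, $F_x(r)$ is the length of $\{t:\rho_t(x)\le r\}$, so it does not depend on $x\in S$. ∎

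*Proof of Theorem 4.* If $\mu$ is equidistributed, then $K_M$ is symmetric on $S\times S$, so $X'$ has law $\mu$. By (1),

$$P_M-P_\infty=\tfrac14E\big[(f(X)-f(X'))^2\big]\ge0.$$

The assertion about rectifiably connected measures follows from Lemmas 1 and 2.

Suppose now that $\mu$ has a density and that $\sum_{M\in\Lambda}1/M=\infty$. By Lemma 1, for almost every $t$ the relatively open set $\{(x,y)\in S\times S:\rho_t(y)<D<\rho_t(x)\}$ is null, and hence empty. The functions $F_x$ are continuous, so it follows that $F_x(D)=F_y(D)$ for all $x,y\in S$.

Fix $x\in S$. Choose $y_j\in S$ such that $D_j=\|y_j-x\|$ tends to its supremum, possibly infinite, and $(y_j-x)/D_j$ tends to a unit vector $e$. Then $\mu(B(y_j,D_j))=F_x(D_j)\to1$. The ball $B(y_j,D_j)$ lies in the half-space $\{z:(z-x)\cdot(y_j-x)\ge0\}$, so Fatou's lemma gives $S\subset\{z:(z-x)\cdot e\ge0\}$. Every point of $S$ therefore lies on the boundary of its closed convex hull. That boundary has Lebesgue measure zero, a contradiction. ∎

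### 5.3 THE DIMENSION IS AT MOST TWO

In Lemmas 3–5, $\mu$ is equidistributed, and $S$ is compact and connected with more than one point. In particular, $m\ge1$.

Near a point $x\in S_0$, the analytic Morse lemma supplies coordinates $w\in\mathbf R^m$ in which $\|y-x\|=\|w\|$. Integrating the analytic volume element over $\|w\|\le r$ shows that, for small $r$,

$$V(r)=r^mW(r^2),\qquad W\text{ analytic},\quad W(0)>0. \tag{6}$$

When $m=2$, we have $W(0)=\pi c$. The next observation goes back to Schoenberg (1938).

**Lemma 3** *Let $\kappa(\|x-y\|)$ be a bounded, nonnegative definite kernel on $L^2(\mu)$. Suppose that $\kappa$ is continuous near $0$ and that $\kappa(0)-\kappa(r)\sim br^p$ as $r\to0$, with $b>0$. Then $p\le2$.*

*Proof.* Approximating point masses by functions shows that, on a small ball in $S$, the kernel is a Gram kernel. Hence $\delta(x,y)=\sqrt{\kappa(0)-\kappa(D)}$ satisfies the triangle inequality there. Take a short smooth arc in $S_0$ with endpoints $x\ne y$, and cut it into $N$ equal pieces. Then $0<\delta(x,y)\le N\cdot O(N^{-p/2})$, which forces $p\le2$. ∎

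By (3) and (6), $\kappa_M(0)-\kappa_M(r)\sim2MW(0)r^m$. So if any one $\kappa_M$ is nonnegative definite, then $m\le2$.

### 5.4 CURVES

**Lemma 4** *Let $m=1$. If $\kappa_M$ is nonnegative definite for $M=1$, or for two different values of $M$, then $\mu$ is an ordinal circle.*

*Proof.* The parametrization in Theorem 2 has constant speed, so it carries Lebesgue measure to $\mu$. The function

$$q(h)=\|\gamma(s+h)-\gamma(s)\|^2$$

does not depend on $s$. It is an even trigonometric polynomial, vanishing only at $h=0$ in $\mathbf R/\mathbf Z$. It suffices to show that $q$ is nondecreasing on $[0,\frac12]$, since it is then strictly increasing there.

Let $v(h)=V(\sqrt{q(h)})$, which is the length of $\{s:q(s)\le q(h)\}$. This function is continuous and is $O(|h|)$ near $0$. If $\kappa_M$ is nonnegative definite, then $\psi=G_M\circ v$ has nonnegative, and hence summable, Fourier coefficients $\hat\psi_j$. They satisfy

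$$\sum_j\hat\psi_j(1-\cos2\pi jh)=\psi(0)-\psi(h)=O(|h|).$$

Taking $h=1/(4N)$ gives $\sum_{N\le|j|\le2N}\hat\psi_j=O(1/N)$. Thus $\sum|j|^\beta\hat\psi_j<\infty$ for $0<\beta<1$, and $\psi$ is Hölder continuous of every order below one.

Suppose that $q(h_1)>q(h_2)$ for some $0<h_1<h_2\le\frac12$. The minimum $q_0$ of $q$ on $[h_1,1-h_1]$ is attained in the interior, and $0<q_0<q(h_1)$. Let $Z$ be the finite set of zeros of $q-q_0$ that have a side on which $q>q_0$. It contains a zero of even multiplicity, at the minimum. It also contains one of odd multiplicity, because $q-q_0$ changes sign.

Let $p$ be the largest multiplicity in $Z$, and choose $z\in Z$ of multiplicity $j<p$. The length of $\{q_0<q\le q_0+\epsilon\}$ is comparable to $\epsilon^{1/p}$ for small $\epsilon$. Hence, on a side of $z$ where $q>q_0$,

$$v(z+h)-v(z)\asymp|h|^{j/p}.$$

Since $0<v(z)<1$, formula (3) shows that $G_M'(v(z))\ne0$ for one of the given values of $M$. For that $M$, the function $\psi$ is not Hölder continuous of any order above $j/p$, a contradiction. ∎

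### 5.5 SURFACES

For surfaces, the inequality $P_2\le P_1$ yields a new embedding of $S$ in which balls have exactly the Euclidean area $\pi s^2$. Kowalski and Preiss (1987) showed that this property makes a surface in $\mathbf R^3$ umbilic. Nimer (2022) carried the argument to higher codimension and deduced a decomposition into spheres. Steps 2 and 3 below adapt their reasoning to Hilbert space.

**Lemma 5** *Let $m=2$. If $\kappa_1$ is nonnegative definite, then $\mu$ is an ordinal 2-sphere.*

*Proof. Step 1: the embedding.* By (2), $\kappa_1=1-V(D)-V(D-)$. Let $\mathbf H$ be the Hilbert space obtained from $L^2(\mu)$ and the semi-inner product

$$[f,g]=\iint f(x)\,\kappa_1\,g(y)\,d\mu(x)\,d\mu(y)$$

by quotient and completion. For $x\in S$, let $e_{x,\epsilon}$ be the indicator of $B(x,\epsilon)$ divided by $V(\epsilon)$. Since $1-2V(D)\le\kappa_1\le1$,

$$\|e_{x,\epsilon}-e_{y,\delta}\|_{\mathbf H}^2\le4V(D+\epsilon+\delta).$$

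Hence $\phi(x)=\lim_{\epsilon\to0}e_{x,\epsilon}$ exists and is continuous on $S$. The measure $\mu$ is doubling by (6), so Lebesgue's differentiation theorem gives $[\phi(x),\phi(y)]=\kappa_1$ for almost every pair.

The law of $\kappa_1$ under $\mu\times\mu$ therefore has as its support a continuous image of $S\times S$. This is an interval, and it contains $1$. A jump of $V$ at $r$ would make $1-V(r)-V(r-)$ an isolated point of that support, different from $1$. So $V$ is continuous, and for all $x,y\in S$,

$$\|\phi(x)\|=1,\qquad \|\phi(x)-\phi(y)\|^2=4V(\|x-y\|). \tag{7}$$

In particular, $\phi$ is a homeomorphism onto $S'=\phi(S)$.

By (6) and (7), $\|\phi(x)-\phi(y)\|^2/D^2\to4\pi c$ uniformly as $D\to0$. Thus $\phi$ multiplies $\mathcal H^2$ by $4\pi c$, and the image of $\mu$ is $\nu=\frac1{4\pi}\mathcal H^2|_{S'}$. For fixed $x$ and random $y$, the variable $V(\|x-y\|)$ is uniform on $[0,1]$. Hence

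$$\mathcal H^2\big(S'\cap B(z,s)\big)=\pi s^2\qquad(z\in S',\ 0\le s\le2). \tag{8}$$

*Step 2: a spherical patch.* On a small coordinate disc in $S_0$, the kernel $[\phi(x),\phi(y)]$ is analytic, by (6). The feature map of a smooth kernel is smooth (Steinwart and Christmann, 2008, Section 4.3), so $\phi$ is a smooth immersion there. Give the disc the metric $g$ induced by $\phi$, with Gaussian curvature $\mathcal K$ and second fundamental form $\mathrm{II}=\nabla^2\phi$.

At any point of the disc, write

$$\mathrm{II}(e_\vartheta,e_\vartheta)=\mathbf h+\mathbf b_1\cos2\vartheta+\mathbf b_2\sin2\vartheta,$$

where $e_\vartheta$ is the unit tangent vector at angle $\vartheta$. The Gauss equation reads $\mathcal K=\|\mathbf h\|^2-\|\mathbf b_1\|^2-\|\mathbf b_2\|^2$. In geodesic polar coordinates $(r,\vartheta)$, the squared chord length and the area element are

$$r^2-\tfrac1{12}\|\mathrm{II}(e_\vartheta,e_\vartheta)\|^2r^4+O(r^5),\qquad \big(r-\tfrac16\mathcal Kr^3+O(r^4)\big)\,dr\,d\vartheta.$$

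For small $s$, the area in (8) is therefore

$$\pi s^2+\frac{s^4}{24}\int_0^{2\pi}\big(\|\mathrm{II}(e_\vartheta,e_\vartheta)\|^2-\mathcal K\big)\,d\vartheta+O(s^5)
=\pi s^2+\frac{\pi s^4}{8}\big(\|\mathbf b_1\|^2+\|\mathbf b_2\|^2\big)+O(s^5).$$

So $\mathbf b_1=\mathbf b_2=0$, and $\nabla^2\phi=g\,\mathbf h$ throughout the disc.

The Ricci identity $\operatorname{div}\nabla^2\phi=d\Delta\phi+\mathcal K\,d\phi$ now gives $d\mathbf h=-\mathcal K\,d\phi$. Taking the exterior derivative gives $d\mathcal K\wedge d\phi=0$. As $\phi$ is an immersion, $\mathcal K$ is constant. Differentiating $\|\phi\|^2=1$ twice gives $[\mathbf h,\phi]=-1$, so $\mathcal K=\|\mathbf h\|^2>0$.

The point $o=\phi+\mathbf h/\mathcal K$ is thus constant, and $\|\phi-o\|=\mathcal K^{-1/2}$. Along unit-speed geodesics, $(\phi-o)''=-\mathcal K(\phi-o)$. The geodesics from one point consequently stay in the three-dimensional affine space through $o$ spanned by $\mathbf h$ and the tangent plane at that point. So $S'$ contains an open piece of a round 2-sphere $\Sigma$.

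*Step 3: the whole sphere.* For each $j$, the moment $\int\|z-w\|^{2j}\,d\nu(w)$ is a polynomial in $z$ on the affine span of $\Sigma$. By (8) it is constant on an open piece of $\Sigma$, and hence on all of $\Sigma$. The law of $\|z-w\|$ under $\nu$ is therefore the same for every $z\in\Sigma$. This law has $0$ in its support, so $\Sigma\subset S'$.

By Archimedes' theorem, $\Sigma\cap B(z,s)$ has area $\pi s^2$ for $z\in\Sigma$ and small $s$. Comparison with (8) gives $\nu(B(z,s)\setminus\Sigma)=0$. Since $S'$ is the support of $\nu$, the closed set $\Sigma$ is also open in $S'$. By connectedness $S'=\Sigma$. Its area is $4\pi$, so its radius is one.

Finally, the distances from a point of the connected support $S$ fill an interval, and $V$ is strictly increasing on that interval. By (7), the map $\gamma=\phi^{-1}$ exhibits $\mu$ as an ordinal 2-sphere. ∎

### 5.6 COMPLETION OF THE PROOFS

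*Proof of Theorem 3.* Section 4 shows that (c) implies (a), and (a) clearly implies (b). Assume (b). By Lemmas 1 and 2, $\mu$ is equidistributed with compact support. Since $P_2\le P_1$ for all labelings, $\kappa_1$ is nonnegative definite. Lemmas 3–5 then give (c).

Now let $n\le3$. If $m=1$, the curve in Theorem 2(ii) is a round circle. If $m=2$, note that $\int\|x-y\|^2d\mu(y)$ is constant on $S$, so $S$ lies on a sphere centered at the mean. Hence $n=3$, and $S$ contains an open piece of that sphere. Being an analytic variety, $S$ is the whole sphere. ∎

*Proof of Theorem 5.* Let $T_{M,k}f(x)$ be the expected average of $f$ over the $k$ nearest neighbors of $x$. The mean of the majority of $k$ independent signs is an odd, symmetric, multilinear polynomial in their means, with positive linear coefficients. So the error under the labeling $\epsilon f$ is

$$\tfrac12-c_k\epsilon^2\langle f,T_{M,k}f\rangle+O(\epsilon^4),\qquad c_k>0.$$

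Letting $\epsilon\to0$ shows that $\langle f,T_{M,k}f\rangle$ is nondecreasing for $M\ge M_0$.

For bounded continuous $f$ the limit is $\langle f,f\rangle$, since the $k$ neighbors converge to the query almost surely. By density, the form $\langle f,f\rangle-\langle f,T_{M,k}f\rangle$ is nonnegative for $M\ge M_0$. It vanishes at $f=1$.

For $M>k$, the argument for (2) shows that $T_{M,k}$ has the kernel

$$K_{M,k}(x,y)=\frac Mk\int_0^1\beta_{M,k}(t)\,\chi_t(x,y)\,dt,$$

where $\beta_{M,k}(t)\propto t^{k-1}(1-t)^{M-k-1}$ is the density of the $k$th lowest of $M-1$ scores. The proof of Lemma 1 applies unchanged, with Müntz's theorem used on $t^{k-1}(\sigma_t(y)-t)$. Lemma 2 then shows that $\mu$ is equidistributed with compact support.

For small $D$ we now have

$$K_{M,k}=\frac Mk\Big(1-\binom{M-1}{k}V(D)^k+O\big(V(D)^{k+1}\big)\Big).$$

The coefficient $M\binom{M-1}k$ is strictly increasing in $M$. Lemma 3, applied to $K_{M+1,k}-K_{M,k}$, therefore gives $mk\le2$. Hence $k=1$ and $m\le2$. Lemma 4 settles the case $m=1$, and the assertion for $n\le3$ follows as in the preceding proof. ∎

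## 6 DISCUSSION

In the expansion of Snapp, Psaltis, and Venkatesh, dimension governs the speed of convergence. The results above show that it also governs whether the direction of convergence can be guaranteed. For rectifiably connected distributions there are three obstructions. Unequal ball masses allow a finite sample to beat the infinite one. Dimension above two makes the kernel $\kappa_M$ too flat at the origin to be nonnegative definite. In dimensions one and two, the global shape of the support still matters: the flat torus in $\mathbf R^4$ satisfies $P_M\ge P_\infty$ for every problem, yet has problems with $P_2>P_1$.

Some connectedness assumption is necessary. Let $\mu$ satisfy (a) and have bounded support. Place two equally weighted copies of it in $\mathbf R^{n+1}$, at heights $0$ and $L>\operatorname{diam}S$. Condition on the number of reference points in the query's own copy. On labelings that are even or odd under exchange of the copies, the new operator is then

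$$T_M^\pm=2^{-M}\Big(\sum_{j=0}^M\binom MjT_j\pm T_M\Big),\qquad T_0=0.$$

Every $T_{j+1}-T_j$ is nonnegative as a quadratic form, so

$$2^{M+1}(T^\pm_{M+1}-T^\pm_M)=\sum_{j=0}^M\binom Mj(T_{j+1}-T_j)\pm(T_{M+1}-2T_M)\ \ge\ T_{M+1}\pm(T_{M+1}-2T_M)\ \ge\ 0.$$

The doubled distribution thus satisfies (a) as well. Similar stacks of spheres appear in the uniform cones of Kowalski and Preiss (1987) and Nimer (2022).

Two matters remain unsettled. We have not classified the monotone distributions that fail to be rectifiably connected. Also, for connected equidistributed surfaces in $\mathbf R^n$, $n\ge4$, other than ordinal spheres, our proof locates an increase of the error only between $M=1$ and $M=2$. We do not know whether increases must recur at arbitrarily large sample sizes, as Theorem 5 shows they do in all the other excluded cases.
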